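# Worst-case quality of generalized max-product fixed points on grids and planar graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

On a 2-D grid with non-negative log-potentials, a max-product fixed-point assignment is known to reach at least one third of the optimum. We ask what becomes of this guarantee in the generalized (Kikuchi) algorithm, which passes messages between the squares of the grid. We prove that it is lost: on the $n\times n$ grid with $q$ labels, the worst-case fraction is $\Theta(1/\min(n,q))$. More generally, on every 2-connected plane graph with bounded degrees and inner face lengths, it is $\Theta(h+1/q)$, where $h$ is the isoperimetric constant. Larger square clusters do not restore a constant guarantee.

## 1 Introduction

Max-product belief propagation [1] is a standard heuristic for finding the maximum a posteriori (MAP) assignment of a Markov Random Field (MRF). Weiss and Freeman [2] showed that its fixed-point assignments are optimal within a large neighbourhood. Vinyals et al. [3], extending the counting argument of [4], turned this property into guarantees that are available before the algorithm is run. On grids their guarantee is $1/3$, whatever the size of the grid and the number of labels.

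The usual remedy for the errors of belief propagation on graphs with short cycles is to pass messages between clusters containing those cycles [5, 6]. On a planar graph the natural clusters are the inner faces. This choice satisfies the established design criteria of non-singularity [7] and tree-robustness [8]. Larger clusters typically improve accuracy in practice, although not always [7, 9].

Much less has been proved about the assignments that generalized max-product returns. The error bounds of Wainwright et al. [10] are computed from a given fixed point. Convex variants are exact when the beliefs have no ties [11], and Ruozzi and Tatikonda [12] give conditions for local and global optimality of reweighted variants. We know of no a priori guarantee for the standard algorithm on squares or faces.

In this paper we ask whether clusters improve the guarantee of [3], and find that they weaken it. We determine the worst case for face clusters, up to constant factors, on all 2-connected plane graphs with bounded degrees and inner face lengths (corollary 6). On large grids it falls below $1/3$ with 16 labels, and it tends to zero as the number of labels grows. It also tends to zero for overlapping $k\times k$ clusters, for each fixed $k$ (proposition 9). As in [3], the worst case ranges over fixed points, however they are reached.

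The proofs have two ingredients: (i) a description of fixed points by min-plus matrices, from which we derive two guarantees; and (ii) an explicit family of bad fixed points, whose labels are heights modulo an integer, in the spirit of the height functions used for tilings [13].

## 2 Overview

### 2.1 The generalized max-sum algorithm

We work with log-potentials, so that max-product becomes max-sum. A pairwise MRF on $G=\langle V,E\rangle$ gives an assignment $z$ the value

$$\theta(z)=\sum_{v\in V}\theta_v(z_v)+\sum_{e=uv\in E}\theta_e(z_u,z_v).$$

All potentials are finite and non-negative, and $x^*$ denotes a maximizer of $\theta$.

A *region graph* is a partially ordered family of sets of variables in which each child is contained in its parents. Each potential is assigned to the smallest region containing its variables, and $\theta_r$ is the sum of the potentials assigned to $r$. The parent-to-child algorithm [6] keeps a real-valued message $m_{r'\to r}(z_r)$ for each parent $r'$ of $r$. Its beliefs are

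$$b_r=\sum_{s\le r}\phi_s,\qquad \phi_s=\theta_s+\sum_{s'\text{ parent of }s}m_{s'\to s}-\sum_{s'\text{ child of }s}m_{s\to s'}. \tag{1}$$

An update adds $\max_{z_{r'\setminus r}}b_{r'}-b_r$ to $m_{r'\to r}$, up to normalization. The messages are therefore a *fixed point* exactly when the beliefs are *max-consistent*: each child belief is the max-marginal of each parent belief, up to a constant.

A fixed point is *decodable* if every belief has a unique maximizer. These maximizers then form one assignment $x$. With the counting numbers $c_r=1-\sum_{r'>r}c_{r'}$, we always have $\sum_r c_rb_r=\sum_s\phi_s=\theta$.

We use the following case of the junction tree theorem [14], which we call the *chain identity*. Let $r_1,\dots,r_l$ be sets in which each variable occupies consecutive members. Any sum of functions on these sets equals $\sum_i b_{r_i}-\sum_i b_{r_i\cap r_{i+1}}$, where the $b$'s are its max-marginals. Conversely, any max-consistent family of $b$'s with maximum zero is the family of max-marginals of this expression.

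### 2.2 Face regions and the worst-case ratio

Throughout, $G$ is a simple 2-connected plane graph with degrees at most $\Delta$ and inner faces of length at most $\Lambda$. Vertices and edges on the outer cycle are called *boundary*, and the others *interior*. Except in section 5.4, the regions are the inner faces, edges and vertices, ordered by incidence. On a grid this is Kikuchi's square approximation.

**Definition 1.** *The worst-case ratio $\rho(G,q)$ is the infimum of $\theta(x)/\theta(x^*)$ over all MRFs on $G$ with at most $q$ labels per variable and $\theta(x^*)>0$, and over all their decodable fixed points.*

**Definition 2.** *For a cycle $C$, let $\mathrm{vol}(C)$ be the number of vertices on or inside $C$. The isoperimetric constant of $G$ is $h=\min_C|C|/\mathrm{vol}(C)$.*

An ordinary max-sum assignment cannot be improved on any set of variables that induces at most one cycle per component [2]. One might expect a generalized max-sum assignment to be optimal at least within each cluster. For $k\times k$ clusters on a grid, the counting argument of [3] would then give the ratio $(k-1)/(k+1)$. Example 1 below shows that this expectation is false, so our guarantees need a different proof.

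## 3 Fixed points as min-plus matrices

In this section we rewrite the fixed-point equations as identities between matrices, and then bound the entries of these matrices.

### 3.1 The matrix equations

A *dart* $d=(u,v)$ is a directed edge, and $\bar d$ is its reverse. If the face on the left of $d$ is inner, the *detour* of $d$ is the path $d_1\cdots d_l$ from $u$ to $v$ along the rest of that face. Here $l\ge2$, and the darts $\bar d,d_1,\dots,d_l$ all have that face on their right. We write $(A\otimes A')(s,t)=\min_y[A(s,y)+A'(y,t)]$.

Fix a reference label $*$ for each variable, and normalize all messages to vanish at the all-$*$ assignment. Put $a_e=\theta_e(*,*)$ and $\beta_r=b_r(*,\dots,*)-b_r$. For a dart $d=(u,v)$ on the edge $e$, with left face $f$, define

$$\gamma_e(s,t)=a_e-\theta_e(s,t)+m_{e\to u}(s)+m_{e\to v}(t),$$

$$K_d(s,t)=\beta_u(s)-m_{f\to e}(s,t),\qquad A_d=\gamma_e+K_d,$$

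where $m_{f\to e}=0$ if $f$ is the outer face. Expanding equation 1 gives

$$\beta_f=\sum_{d\text{ with }f\text{ on its right}}A_d,\qquad \beta_e(s,t)=K_d(s,t)+A_{\bar d}(t,s). \tag{2}$$

**Proposition 1.** *The messages are a fixed point if*

$$K_d=A_{d_1}\otimes\cdots\otimes A_{d_l}\quad\text{for every dart }d\text{ with detour }d_1\cdots d_l, \tag{3}$$

$$\min_t\beta_e(s,t)=\beta_u(s)\quad\text{for every edge }e\text{ and endpoint }u. \tag{4}$$

*Conversely, both equations hold at every fixed point that decodes to the all-$*$ assignment.*

*Proof.* By equation 2, the min-marginal on $e$ of $\beta_f$, for the face $f$ on the left of $d$, is $A_{\bar d}(t,s)+(A_{d_1}\otimes\cdots\otimes A_{d_l})(s,t)$. So equation 3 expresses consistency between faces and edges, and equation 4 expresses consistency between edges and vertices. In the converse no additive constants appear, because every $\beta_r$ has minimum zero. □

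### 3.2 Bounds on the matrices

Here and in section 4, consider a decodable fixed point, and take its assignment $x$ as the all-$*$ assignment. We use three changes that preserve $\theta$ and all beliefs.

1. Move each unary potential $\theta_v$ into an incident edge $e$, adding it also to $m_{e\to v}$. We may thus assume that there are no unary potentials.
2. Let $e,e'$ be the two edges of an inner face $f$ at $v$, and let $\xi$ be a function of $z_v$ with $\xi(*)=0$. Add $\xi$ to $m_{f\to e}$ and $m_{e\to v}$, and subtract it from $m_{f\to e'}$ and $m_{e'\to v}$. The inner faces link all the edges at $v$, so we may assume that $m_{e\to v}=-\beta_v/\deg v$ for every $e$ at $v$.
3. At an interior vertex $v$, make the second change in every incident face, with the same $\xi$ and sense of rotation. This preserves each $m_{e\to v}$. With the appropriate sense, it subtracts $\xi$ from $A_d$ for darts entering $v$ and adds it for darts leaving $v$.

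After the first two changes,

$$\gamma_e(s,t)=a_e-\theta_e(s,t)-\frac{\beta_u(s)}{\deg u}-\frac{\beta_v(t)}{\deg v}\le a_e-\theta_e(s,t)\le a_e. \tag{5}$$

Put $w(v)=\sum_{e\ni v}a_e$, and $w(e)=w(u)+w(v)$ for $e=uv$. Note that $\sum_vw(v)=2\theta(x)$.

**Proposition 2.** *The third change can be chosen so that, for every vertex $v$ and label $t$:*

*(a) $\beta_v(t)\le w(v)$;*

*(b) $|A_d(*,t)|\le w(v)$ for every dart $d$ entering $v$;*

*(c) the values $A_d(t,*)$ for darts leaving $v$ differ by at most $2w(v)$, and are at most $2w(v)$ if $v$ is a boundary vertex.*

*Moreover, for every dart $d$ on an edge $e$:*

*(d) $A_d\le\beta_e+3w(e)$, and $A_d\ge-2w(e)$ if the face on the right of $d$ is inner.*

*Proof.* List the edges at $v$ in rotation as $e_1,\dots,e_\mu$, so that the face between $e_i$ and $e_{i+1}$ is on the left of the dart entering $v$ along $e_i$. If $v$ is a boundary vertex, let the outer face lie between $e_\mu$ and $e_1$.

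Give $v$ the label $t$ and all other vertices the label $*$. Let $g_i$ be the resulting value of $\gamma_{e_i}$. Let $I_i$ and $J_i$ be the values of $A$ on the entering and leaving darts of $e_i$. Since every $A_d(*,*)$ is zero, equations 2–4 give

$$I_i\le g_i+I_{i+1},\qquad J_i\le g_i+J_{i-1},\qquad I_i+J_i\ge g_i+\beta_v(t).$$

For interior $v$ the indices are cyclic. For boundary $v$ we set $I_{\mu+1}=0$ and $J_0=\beta_v(t)$.

For interior $v$, summing the first inequality gives $\sum_ig_i\ge0$. For boundary $v$ the three inequalities give

$$-\sum_{j<i}g_j\le I_i\le\sum_{j\ge i}g_j,\qquad-\sum_{j>i}g_j\le J_i-\beta_v(t)\le\sum_{j\le i}g_j, \tag{6}$$

so again $\sum_ig_i\ge0$. Equation 5 gives $\sum_ig_i\le w(v)-\beta_v(t)$, which proves (a).

As $g_i\le a_{e_i}$ and the total is non-negative, the sum of any subset of the $g_i$ lies in $[-w(v),w(v)]$. For boundary $v$, (b) and (c) now follow from equation 6. For interior $v$, the $I_i$ differ by at most $w(v)$, and so do the $J_i$. The third change, with $\xi(t)=I_1$, then gives (b). It does not affect (b) or (c) at other vertices.

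For (d), let $d^-,d,d^+$ be consecutive darts of an inner face on the right of $d=(u,v)$. The detour of $\overline{d^+}$ ends with $d^-d$, so

$$A_{\overline{d^+}}(*,t)\le w(v)+A_{d^-}(*,s)+A_d(s,t).$$

By (b), $A_d\ge-2w(e)$. For the upper bound, if the left face of $d$ is inner, then $A_d=\beta_e+\gamma_e-A_{\bar d}\le\beta_e+3w(e)$. Otherwise $A_d=\gamma_e+\beta_u\le a_e+\beta_e$. □

## 4 Quality guarantees on generalized max-sum assignments

In this section we bound every entry of every potential in terms of the values collected by $x$. The first bound follows a path to the boundary. The second uses only the faces near an edge.

### 4.1 A bound independent of the number of labels

This bound can be viewed as a quantitative max-sum form of the non-singularity of face regions [7].

**Proposition 3.** *Every decodable fixed-point assignment $x$ satisfies*

$$\theta(x)\ge\frac{h}{96\,\Delta^2\Lambda}\,\theta(x^*).$$

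*Proof.* Let $\delta(v)$ be the least total $w$-weight of the vertices of a path from $v$ to the boundary, both ends included. We first show that, for either endpoint $v$ of an edge $e$,

$$\max\theta_e\le10\,\delta(v)+14\,w(e). \tag{7}$$

Let $J(v)$ be the maximum of $A_d(t,*)$ over labels $t$ and darts $d$ leaving $v$. Take an interior vertex $u$, a dart $d=(u,v)$ on an edge $e$, and a label $s$. Choose $t$ with $\beta_e(s,t)=\beta_u(s)$. By proposition 2, $A_d(s,t)\le4w(u)+3w(v)$. The detour of $\overline{d^-}$ begins with $dd^+$, so

$$A_{\overline{d^-}}(s,*)\le w(u)+A_d(s,t)+J(v).$$

Proposition 2(c) gives $J(u)\le7w(u)+3w(v)+J(v)$. Since $J\le2w$ on the boundary, $J\le10\delta$ everywhere.

Now direct any edge $e$ as a dart $d=(u,v)$ with an inner face on its right. If $d$ has a detour, labelling the intermediate vertices with $*$ gives $K_d\le J(u)+w(v)$. Otherwise $K_d=\beta_u\le w(u)$. Hence

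$$\theta_e\le a_e-\gamma_e=a_e-A_d+K_d\le10\delta(u)+4w(e).$$

As $\delta(u)\le\delta(v)+w(u)$, equation 7 follows. Summing it over the edges and using $w\le\delta$ gives $\theta(x^*)\le24\Delta\sum_v\delta(v)$.

We bound the last sum by the usual level-set argument. For $\tau>0$, let

$$Y_\tau=\{v:\delta(v)-w(v)\ge\tau\},\qquad S_\tau=\{v:\delta(v)-w(v)<\tau\le\delta(v)\}.$$

The vertices of $Y_\tau$ are interior, and all their neighbours lie in $Y_\tau\cup S_\tau$. Consider the edges that separate a face meeting $Y_\tau$ from a face not meeting it. Such an edge has no endpoint in $Y_\tau$, so the first face contains a vertex of $S_\tau$. There are therefore at most $\Delta\Lambda|S_\tau|$ such edges.

These edges form a subgraph with even degrees, which splits into edge-disjoint cycles. A curve from a vertex of $Y_\tau$ to the outer face crosses them an odd number of times, so that vertex is inside one of the cycles. Thus $|Y_\tau|\le\Delta\Lambda|S_\tau|/h$. Since $h\le1$ and $\int_0^\infty|S_\tau|\,d\tau=2\theta(x)$,

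$$\sum_v\delta(v)=\int_0^\infty(|Y_\tau|+|S_\tau|)\,d\tau\le\frac{4\Delta\Lambda}{h}\,\theta(x).\qquad\square$$

### 4.2 A bound independent of the size of the graph

**Proposition 4.** *With at most $q$ labels per variable, every decodable fixed-point assignment $x$ satisfies*

$$\theta(x)\ge\frac{1}{32\,\Delta^3\Lambda^2q}\,\theta(x^*).$$

*Proof.* For $e=uv$, let $\hat w=\hat w(e)$ be the largest $w$-weight of a vertex on an inner face incident to $u$ or $v$. We claim that

$$\max\theta_e\le16\,q\Delta\Lambda\,\hat w(e). \tag{8}$$

Each vertex is considered in $\hat w(e)$ for at most $\Delta^2\Lambda$ edges, so summing equation 8 proves the proposition. If $u$ or $v$ is a boundary vertex, equation 7 gives $\max\theta_e\le38\hat w$, which suffices. Assume that both are interior.

For a walk $W$, let $A_W$ be the min-plus product of the matrices of its darts. An *expansion* replaces one dart of a walk by its detour. We write $W\Rightarrow W'$ for a sequence of expansions. All walks below stay on the faces incident to $u$ or $v$. By equations 3 and 5, a single expansion therefore satisfies $A_W\le A_{W'}+\hat w$.

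*Step 1: winding around the edge.* Number the darts leaving $u$ as $p_0=(u,v),p_1,\dots,p_\mu=p_0$, so that the detour of $p_i$ has the form $p_{i+1}R_i$. Likewise number those leaving $v$ as $p'_0=(v,u),p'_1,\dots,p'_\nu=p'_0$, with detours $p'_{i+1}R'_i$. The two faces containing $e$ occur in both lists. Hence there are possibly empty paths $Q,Q'$ with

$$R_0=Q\,\overline{p'_{\nu-1}},\qquad R'_{\nu-1}=p_1Q,\qquad R_{\mu-1}=p'_1Q'.$$

Put $p=p'_1$ and $B=(v,u)(u,v)$, and let

$$Z=Q'R_{\mu-2}\cdots R_1\,Q\,R'_{\nu-2}\cdots R'_1$$

be the closed walk surrounding $e$.

Expanding the leading dart once around $u$ gives $p_0\Rightarrow p_0R_{\mu-1}\cdots R_0$. The detour of $\overline{p'_{i+1}}$ is $R'_i\overline{p'_i}$, so expanding the last dart repeatedly gives $p_0\Rightarrow p_0\,pZ\bar p$. Expanding $p$ around $v$, and then the resulting $p_1$ around $u$, gives $p\Rightarrow BpZ$. Therefore

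$$p_0\Rightarrow p_0W,\qquad W=B^{q-1}pZ^q\bar p.$$

The length of $W$ is $q(|Z|+2)\le2q\Delta\Lambda$. There are at most $|W|$ expansions, since each lengthens the walk. The first one is on $e$, where we keep the term $-\theta_e$ of equation 5. For all labels $s,t$ we obtain

$$A_{p_0}(s,t)\le-\theta_e(s,t)+|W|\hat w+A_{p_0}(s,t)+A_W(t,t). \tag{9}$$

*Step 2: labelling the walk.* Call a labelled dart *cheap* if $\beta$ on its edge is at most $w(v)$ at those labels. By proposition 2(d), its matrix entry is then at most $7\hat w$. By max-consistency, the labels of a cheap dart extend to its left face with the same value of $\beta$, and all darts of the detour are then cheap. So cheap labellings can be carried through expansions. Different visits of a walk to a vertex may receive different labels.

By equation 4 and proposition 2(a), both $p\bar p$ and $B$ have cheap labellings from $t$ to $t$. Expanding the former gives a cheap labelling of $B^qpZ^q\bar p$ from $t$ to $t$. The initial part $B^q$ visits $v$ exactly $q+1$ times, so two of these visits carry the same label. Delete the part between them. Then prepend cheap copies of $B$ from $t$ to $t$ until there are exactly $q-1$ copies.

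The result is a cheap labelling of $W$, so $A_W(t,t)\le7|W|\hat w$. Equation 9 now gives $\theta_e(s,t)\le8|W|\hat w$, which proves equation 8. □

## 5 Worst-case MRFs

In this section we show that the better of the two guarantees always has the right order. We then turn to grids and to larger clusters.

### 5.1 A family of bad fixed points

**Proposition 5.** *Let $F$ be a forest of interior edges and let $N\ge3$. There is an MRF with $2N+2$ labels, including $*$ and $\diamond$, which has a fixed point decoding to the all-$*$ assignment, and in which:*

- *$\theta_v(s)=2\cdot\mathbf 1[s=*]$ at every vertex;*
- *$\theta_e(s,t)=N\cdot\mathbf 1[s=t=\diamond]$ on $F$, and $\theta_e=0$ on the other interior edges;*
- *$0\le\theta_e\le2N+4$ and $\theta_e(*,*)=2N+2$ on boundary edges.*

*Proof.* First choose $\omega_d\in\mathbb Z_N$ for each dart, so that $\omega_d+\omega_{\bar d}=2$ and so that the darts having a given inner face on their right sum to $2$. To do this, extend $F$ to a spanning tree and put $\omega_d=1$ on both darts of each tree edge. The other edges form a spanning tree of the dual graph, and we solve for them from its leaves towards the outer face. The two conditions imply that $\omega_d$ is the sum of $\omega$ along the detour of $d$.

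*Labels.* Besides $*$ and $\diamond$ there are $2N$ *ordinary* labels, each consisting of a colour in $\{0,1\}$ and a height $\eta\in\mathbb Z_N$. Colour the vertices with $0$ and $1$ so that the ends of each edge of $F$ differ. At each vertex, $\diamond$ has the colour of that vertex and height $0$. The label $*$ has a third colour.

For $s,t\ne*$, put

$$\sigma_d(s,t)=\eta(t)-\eta(s)+\omega_d-\mathbf 1[s,t\text{ differ in colour}]\in\mathbb Z_N.$$

Let $\ell_d(s,t)$ be the least integer congruent to $\sigma_d(s,t)$ that is at least the number of $\diamond$'s among $s,t$. Put $\ell_d(s,t)=0$ if $s$ or $t$ is $*$. With $L=N+1$ we have $0\le\ell_d\le L$.

Call the pair $(\diamond,\diamond)$ on an edge of $F$ a *prize*. At a prize the colours differ, $\sigma_d=0$ and $\ell_d=N$. Define

$$\hat K_d=\ell_d+L\cdot\mathbf 1[\text{colours differ}],\qquad\hat A_d=\hat K_d-N\cdot\mathbf 1[\text{prize}].$$

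*Messages and boundary potentials.* Set all $m_{e\to v}=0$, so that $\beta_u(s)=2\cdot\mathbf 1[s\ne*]$. Let $d=(u,v)$ be a dart on $e$ with left face $f$. If $f$ is inner, set $m_{f\to e}=\beta_u-\hat K_d$. If $f$ is the outer face, set $\theta_e=2L-\hat K_d+\beta_u$, which has the stated range.

Then $K_d=\hat K_d$ whenever the left face is inner, and $A_d=\hat A_d$ whenever the right face is inner. It remains to check equations 3 and 4.

*No labelling of a detour from $s$ to $t$ costs less than $\hat K_d(s,t)$.* Every step has cost $\hat A\ge0$, and every change of colour costs at least $L$. Since $\hat K_d\le2L$, we may assume that there is at most one change. The claim is then immediate if $s$ or $t$ is $*$.

Otherwise no $*$ occurs, and the cost is $L\cdot\mathbf 1[s,t\text{ differ in colour}]+\lambda$, where $\lambda$ is the sum of $\ell$ over the steps that are not prizes. The heights telescope, so $\lambda\equiv\sigma_d(s,t)$. Counting occurrences of $\diamond$ gives

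$$\lambda\ge\#\{\diamond\text{ at the ends}\}+2\,\#\{\text{intermediate }\diamond\}-2\,\#\{\text{prizes}\}.$$

There is at most one prize, as a prize changes colour. A prize involves an intermediate vertex, as a detour has at least two steps. So $\lambda$ is at least the number of $\diamond$'s among $s,t$, and therefore $\lambda\ge\ell_d(s,t)$.

*Some labelling attains $\hat K_d(s,t)$.* If $s$ or $t$ is $*$, label all intermediate vertices with $*$. Otherwise write $\ell_d(s,t)=\lambda_1+\dots+\lambda_l$ in non-negative integers, with $\lambda_1\ge1$ if $s=\diamond$ and $\lambda_l\ge1$ if $t=\diamond$. Give the intermediate vertices ordinary labels of the colour of $s$, choosing their heights so that $\sigma_{d_i}\equiv\lambda_i$ for $i<l$. The congruence for $i=l$ follows by telescoping. Then $\ell_{d_i}\le\lambda_i$ for all $i$. This proves equation 3.

*Edge beliefs.* We have $\beta_e(s,t)=\hat K_d(s,t)+\hat A_{\bar d}(t,s)$. This is zero at $(*,*)$ and at least $2L$ if the colours differ. In the remaining case it is $\ell_d(s,t)+\ell_{\bar d}(t,s)$, a non-negative integer congruent to $2$ modulo $N$, and hence at least $2$.

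Any label other than $*$, at either end, has an ordinary partner of the same colour with $\sigma_d=1$. For that pair $\beta_e=2$. This proves equation 4. Each $\beta_v$ has the unique minimizer $*$, so by max-consistency the fixed point decodes to the all-$*$ assignment. □

**Example 1.** *Take the $4\times4$ grid and $N=5$, and let $F$ be one edge of the central square. Changing its two endpoints from $*$ to $\diamond$ loses $4$ and gains $5$. So a generalized max-sum assignment can be improved by changing two adjacent variables of one cluster. By [2], this cannot happen for ordinary max-sum.*

### 5.2 Arbitrary plane graphs

**Corollary 6.** *For every $G$ and $q$,*

$$\frac{1}{64\,\Delta^3\Lambda^2}\Big(h+\frac1q\Big)\le\rho(G,q)\le12\Big(h+\frac1q\Big).$$

*Proof.* The left inequality follows by averaging propositions 3 and 4. For the right one we may assume $q\ge8$ and $h\le1/2$, since $\rho\le1$.

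Let $C$ be a cycle attaining $h$, and let $G_C$ be the part of $G$ on or inside $C$. Apply proposition 5 to $G_C$ with $N=\lfloor q/2\rfloor-1\ge q/3$. Take for $F$ the edges of a spanning tree of $G_C$ that are not on $C$, so that $|F|\ge\mathrm{vol}(C)-|C|$. Comparing $x$ with the all-$\diamond$ assignment gives

$$\frac{\theta(x)}{\theta(x^*)}\le\frac{2\,\mathrm{vol}(C)+(2N+2)|C|}{N(\mathrm{vol}(C)-|C|)}\le12\Big(h+\frac1q\Big). \tag{10}$$

It remains to extend the fixed point to $G$, using zero potentials and single-label variables outside $G_C$. If $G_C\ne G$, 2-connectivity gives a path outside $C$ joining two vertices of $C$. Choose one that encloses, together with an arc $Q$ of $C$, as few faces outside $C$ as possible. It encloses a single face $f$, since otherwise a path across the enclosed area would give a smaller choice.

Add $f$, setting $m_{f\to e}=0$ for $e\in Q$ and $m_{e\to v}=0$ for the new edges. The old beliefs are unchanged. By equation 1, $\beta_f$ is the sum of $\beta_e$ over the edges of $Q$, minus the sum of $\beta_v$ over its intermediate vertices. By the chain identity, it is consistent with the old beliefs.

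For each new edge $e$, choose $m_{f\to e}$ so that $\beta_e$ is the min-marginal of $\beta_f$. This changes no other belief. The enlarged graph is again bounded by a cycle, and we repeat until it is $G$. □

### 5.3 Two-dimensional grids

**Corollary 7.** *On the $n\times n$ grid, $\rho(G,q)=\Theta(1/\min(n,q))$.*

*Proof.* A cycle whose bounding box has $a\times b$ vertices has length at least $2(a+b-2)$ and volume at most $ab$. For $a,b\ge2$ the quotient is non-increasing in both $a$ and $b$. Hence $h=4(n-1)/n^2$, attained by the outer cycle. Apply corollary 6 with $\Delta=\Lambda=4$. □

**Example 2.** *With 16 labels, the middle expression of equation 10 tends to $2/7$ as $n$ grows. On a $1000\times1000$ grid with 256 labels it is below $2.4\%$. On the same MRFs, ordinary max-sum fixed-point assignments reach at least $1/3$ of the optimum [3].*

### 5.4 Larger clusters on grids

Now let the regions be all non-empty intersections of $k\times k$ windows of the grid. We construct beliefs directly, and recover messages from the following standard fact.

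**Proposition 8.** *Let the regions be closed under non-empty intersection and ordered by inclusion. Any max-consistent family with $\sum_rc_rb_r=\theta+\text{const}$ is, up to constants, the family of beliefs of a fixed point.*

*Proof.* Define $\phi_r$ by $b_r=\sum_{s\le r}\phi_s$. Then $\sum_r(\phi_r-\theta_r)$ is constant. Expand each $\phi_r-\theta_r$ uniquely as a sum, over $T\subseteq r$, of functions of $z_T$ that vanish whenever a variable of $T$ has label $*$. For non-empty $T$, the $T$-terms sum to zero over the regions containing $T$. These regions are connected by parent–child links, because they all contain their intersection. Routing the $T$-terms along a spanning tree of these links gives messages satisfying equation 1 up to constants. □

**Proposition 9.** *Let $k\ge3$, $N\ge3$ and $n=jk+2$ with $j\ge1$. Some MRF on the $n\times n$ grid, with at most $2N+2$ labels per variable, has a decodable fixed point for $k\times k$ windows such that*

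$$\theta(x)\le\Big(\frac8N+\frac{8k^2}{n-2}\Big)\,\theta(x^*).$$

*Proof.* Let $X$ be the set of coordinates in $\{1,\dots,n\}$ congruent to $1$ or $2$ modulo $k$. Regard $X\times X$ as a coarse grid of side $2j+2$. Its edges are *short* (length $1$) or *long* (length $k-1$). Apply proposition 5 to it, taking for $F$ the $2j(j+1)$ interior horizontal short edges. Call the resulting objective $\theta^0$, and normalize its beliefs to have maximum zero.

*The MRF.* The only long edges with non-zero potential are on the boundary. Realize each such edge $e=uv$ through the $k-2$ variables between its ends, which we call *relays* and give the same $2N+2$ labels. Each of the first $k-2$ links pays $2N+5$ for equal labels, and the last link carries $\theta^0_e$. Their sum is

$$(k-2)(2N+5)+\theta^0_e(z_u,z_v)+D_e,$$

where $D_e\le0$, with equality exactly when all relays copy $z_u$. All remaining variables have one label, and all remaining potentials are zero. Thus $\theta=\theta^0+\sum_eD_e+\text{const}$.

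The all-$*$ assignment has value at most $8(j+1)^2+4(n-1)(2N+5)$, whereas $\theta(x^*)\ge2Nj(j+1)$. Since $n-1\le k(j+1)$, their ratio is at most $8/N+8k/j$. It remains to construct the beliefs.

*Coarse beliefs.* Each region $r$ meets $X\times X$ in a coarse face, edge or vertex, or not at all. Let $b^0_r$ be the corresponding coarse belief, or zero. This family is max-consistent.

The regions are rectangles $U\times U'$, with counting numbers $c_Uc_{U'}$. Here $c_U$ is $1$ for an interval of length $k$, is $-1$ for the overlap of two consecutive such intervals, and is $0$ otherwise. Each interval of length $k$ contains two consecutive points of $X$. When it slides by one step, either the pair is unchanged and lies in the overlap, or the overlap contains just the point shared by the old and new pairs.

So the formal sum $\sum_Uc_U[U\cap X]$ equals the consecutive pairs of $X$ minus its non-extreme points. Taking the product of the two coordinates gives the coarse counting numbers. Hence $\sum_rc_rb^0_r=\theta^0+\text{const}$.

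*Relay terms.* Fix a side of the grid. Let $H^0$ be the sum of the beliefs of the coarse faces along that side, minus those of their shared edges. Let $H=H^0+\sum D_e$, summing over the long edges of the side. For a region $r$ meeting the side, let $H_r$ be the max-marginal of $H$ on $r$, and put $E_r=H_r-b^0_r$. For other regions put $E_r=0$.

If $r$ meets the side, the chain identity shows that $b^0_r$ is the max-marginal of $H^0$ on $r$. Hence maximizing $E_r$ over the relays of that side gives zero, whatever the other labels. Every term of $H$ fits in a window along the side. Applying the chain identity to $H$ and to $H^0$ on these windows gives $\sum_rc_rE_r=\sum D_e$.

Define $b_r$ as $b^0_r$ plus the terms $E_r$ of the four sides. Then $\sum_rc_rb_r=\theta+\text{const}$. To check max-consistency, take regions $r'\subsetneq r$.

- If $r'$ meets no side, maximizing $b_r$ over its relays leaves $b^0_r$, whose max-marginal on $r'$ is $b^0_{r'}=b_{r'}$.
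- Otherwise $r'$ meets exactly one side, because a region meeting two sides is a corner window and so is maximal. Maximizing over the relays of any other side leaves $H_r$, whose max-marginal on $r'$ is $H_{r'}=b_{r'}$.

All the terms $b^0_r$ and $E_r$ are non-positive and vanish at the all-$*$ assignment. The coarse beliefs and the functions $H$ are maximized only there, so the same holds for each $b_r$. Proposition 8 completes the proof. □

## 6 Conclusions

We have shown that the worst-case quality of generalized max-product with face regions is of order $h+1/q$ when degrees and inner face lengths are bounded. A constant guarantee therefore requires few labels or a linear isoperimetric inequality. Large grids with many labels have neither. On them, overlapping square clusters of any fixed size lose the constant guarantee that ordinary max-product has.

Three matters remain open. We have not optimized the constants. For $k\ge3$ we have shown that no constant guarantee exists, but have not determined the rate of decay. Finally, we do not claim that the fixed points of section 5 are stable or that they are reached from constant messages. They do show that a constant guarantee for these algorithms would have to use more than the fixed-point equations and decodability.

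## References

[1] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[2] Y. Weiss and W. T. Freeman. On the optimality of solutions of the max-product belief-propagation algorithm in arbitrary graphs. *IEEE Transactions on Information Theory*, 47(2):736–744, 2001.

[3] M. Vinyals, J. Cerquides, A. Farinelli, and J. A. Rodríguez-Aguilar. Worst-case bounds on the quality of max-product fixed-points. In *NIPS*, 2010.

[4] J. P. Pearce and M. Tambe. Quality guarantees on k-optimal solutions for distributed constraint optimization problems. In *IJCAI*, pages 1446–1451, 2007.

[5] R. Kikuchi. A theory of cooperative phenomena. *Physical Review*, 81:988–1003, 1951.

[6] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.

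[7] M. Welling, T. P. Minka, and Y. W. Teh. Structured region graphs: morphing EP into GBP. In *UAI*, 2005.

[8] A. E. Gelfand and M. Welling. Generalized belief propagation on tree robust structured region graphs. In *UAI*, 2012.

[9] J. Tindall, G. M. Sommers, and H. Kappen. Contracting tensor networks with generalized belief propagation. arXiv:2604.24760, 2026.

[10] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. Tree consistency and bounds on the performance of the max-product algorithm and its generalizations. *Statistics and Computing*, 14(2):143–166, 2004.

[11] Y. Weiss, C. Yanover, and T. Meltzer. MAP estimation, linear programming and belief propagation with convex free energies. In *UAI*, 2007.

[12] N. Ruozzi and S. Tatikonda. Message-passing algorithms: reparameterizations and splittings. *IEEE Transactions on Information Theory*, 59(9):5860–5881, 2013.

[13] W. P. Thurston. Conway's tiling groups. *American Mathematical Monthly*, 97(8):757–773, 1990.

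[14] A. P. Dawid. Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing*, 2:25–36, 1992.
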